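\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\begin{document}

\title{The Nucleolus of Phylogenetic Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a tree game, a set of species is worth the weight of the subtree that it spans. For positive edge weights the core is empty unless the tree is a star, and we ask which allocations then come closest to being stable. We show that the kernel consists of the vectors of distances from the leaves to certain subtrees, which we call {\em trunks}, and that it is contractible. The least core corresponds to the shortest trunks. The nucleolus has a closed form, in which the split counts decide which edges are cut and the Talmud rule for bankruptcy decides where to cut them. As a consequence, the largest excess at the Shapley value is at most $3/2$ times the least possible one, plus a $1/n$ share of the total weight, where $n$ is the number of species. No nonnegative linear index achieves a smaller constant as $n$ grows. We also treat rooted trees, where the additive term is not needed.
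\end{abstract}

\maketitle

\section{Introduction}

The {\em nucleolus} of a cooperative game is the allocation that makes the largest complaint of any coalition as small as possible, then the second largest, and so on \cite{Schm69}. Unlike the core, it always exists. In this paper we determine it for the {\em tree games} of Haake, Kashiwada and Su \cite{HKS08}, whose players are the leaves of a weighted tree and whose characteristic function is Faith's phylogenetic diversity \cite{Fait92}.

Those authors computed the Shapley value of a tree game from the split counts of the tree. They also proved that the core is empty once an internal edge has positive weight, and took this as a reason to prefer the Shapley value. We ask what remains of the core: how far is it from being nonempty, and which allocations come nearest to it? The answer has the same form for the three standard substitutes for the core, namely the kernel, the least core and the nucleolus. {\em Each species receives its distance to a central subtree.}

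The question also has a biological meaning. A diversity index divides the weight of the tree among the species, and the scores of a group may add up to much less than the diversity of that group. This shortfall is the complaint, or {\em excess}, of the group. We find the smallest worst-case shortfall on each tree, and all score vectors that attain it.

The literature following \cite{HKS08} has concentrated on the Shapley value and other indices that are linear in the edge weights; see \cite{FuJi15,WiFi17,FrMa24} and the survey \cite{WiMo26}. The closest work is that of Bordewich and Semple \cite{BoSe23}, who call the excess the {\em diversity difference}. They maximize it over groups of a given size for a given linear index on a rooted tree, and find the worst trees for the Fair Proportion and Equal Splits indices. We instead minimize the largest excess over all allocations. The optimum is not linear in the edge weights, and we determine how much is lost by insisting on linearity.

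Megiddo \cite{Megi78} and Granot, Maschler, Owen and Zhu \cite{GMOZ96} study the nucleolus when the weight of a rooted subtree is a {\em cost}. That reverses every inequality: their games have nonempty cores and one-point kernels, and their results do not apply here. From location theory we borrow a duality theorem for covering subtrees \cite{KLWF90} and the greedy idea behind median subtrees \cite{Mini85}. The division rule that appears in our formula is the one that Aumann and Maschler \cite{AuMa85} identified as the nucleolus of a bankruptcy game. We know of no earlier description of the kernel, least core or nucleolus of the games in \cite{HKS08}.

The next section gives definitions, and Section \ref{S:ex} works through a small tree. We then determine the kernel, the least core and the nucleolus in turn. We end by comparing these with the Shapley value and extending the results to rooted trees.

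\section{Phylogenetic Trees and the Nucleolus}

\subsection{The tree game}

Let $\T$ be an unrooted tree with leaf set $N$, $|N|=n$, no vertices of degree two, and a weight $\alpha_k>0$ on each edge $k$. It need not be binary. {\em We assume throughout that $\T$ has an internal edge.} (For a star with $n\ge3$, the core consists of the vector of leaf weights \cite{HKS08}, which is therefore the nucleolus.)

For $S\subseteq N$, let $v(S)$ be the weight of the subtree spanned by $S$, with $v(\emptyset)=0$, and put $W=v(N)$. Each edge $k$ splits $N$ into two {\em sides}, whose sizes are its {\em split counts}. Let $m_k$ be the smaller split count. A coalition {\em uses} $k$ if it meets both sides. Since there is an internal edge,
\begin{equation}\label{E:more}
\sum_k m_k\alpha_k>W.
\end{equation}

A {\em clade} is a side with at most $n/2$ leaves, and the edge that defines it is its {\em stem}. Any two clades are nested or disjoint. An edge with $m_k<n/2$ is the stem of exactly one clade $A(k)$. At most one edge has $m_k=n/2$, and such an edge is the stem of two clades.

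\subsection{Solution concepts}

For $x\in\R^n$ write $x(S)=\sum_{i\in S}x_i$ and
$$e(S,x)=v(S)-x(S),\qquad \eps(x)=\max_{S\subseteq N}e(S,x).$$
The number $e(S,x)$ is the {\em excess} of $S$, and $S$ is {\em extremal} if $e(S,x)=\eps(x)$. An {\em allocation} is a vector with $x(N)=W$.

\begin{enumerate}
\item The {\em least core} \cite{MPS79} is the set of allocations that minimize $\eps(x)$. We denote the minimum by $\eps^*$.
\item The {\em nucleolus} $\nu$ \cite{Schm69} is the unique allocation whose list of excesses, sorted in decreasing order, is lexicographically least. It lies in the least core.
\item The {\em kernel} \cite{DaMa65} is the set of allocations with $s_{ij}(x)=s_{ji}(x)$ for all $i\ne j$, where $s_{ij}(x)=\max\{e(S,x): i\in S,\ j\notin S\}$.
\end{enumerate}

Strictly speaking, (2) and (3) define the prenucleolus and prekernel, since we have not imposed $x_i\ge v(\{i\})$. For a monotone game that vanishes on singletons, as ours does, these agree with the usual nucleolus and kernel \cite{MPS72,MPS79}.

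\subsection{Trunks}

We regard each edge $k$ as a segment of length $\alpha_k$, so that $\T$ is a metric space with distance $d$. A {\em subtree} is a nonempty closed connected set $K\subseteq\T$; it may stop in the middle of an edge. Its length is $|K|$. If $|K|>0$, its {\em ends} are its points of degree one. A leaf {\em attaches} to $K$ at the point of $K$ nearest to it. Put
$$x^K=(d(i,K))_{i\in N},\qquad D(K)=\sum_{i\in N}d(i,K).$$
Let $\T^\circ$ be the subtree formed by the internal edges.

\begin{defn}
A {\em trunk} is a subtree $K\subseteq\T^\circ$ with $D(K)=W$.
\end{defn}

If $p\notin K$ is interior to an edge $k$, then $p$ separates one side of $k$ from $K$. Call this side $C_K(p)$, and write $m(p)=m_k$. Then $d(i,K)$ is the length of $\{p\notin K: i\in C_K(p)\}$, and so
\begin{equation}\label{E:D}
D(K)=\int_{\T\setminus K}|C_K(p)|\,dp,\qquad |C_K(p)|\ge m(p).
\end{equation}
By \eqref{E:more} and \eqref{E:D}, $D(K)>W$ whenever $K$ is a single point. In particular, trunks have positive length.

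\section{An Example and Motivation: A Five-Leaf Tree}\label{S:ex}

Consider the five-leaf example of \cite{HKS08}. The leaves $A,B,C,D,E$ have leaf weights $3,5,2,3,1$. The internal edges form a path, which we identify with $[0,10]$. The leaves $A,B$ are joined to it at $0$, the leaf $E$ at $6$, and the leaves $C,D$ at $10$. Thus $W=24$. The Shapley value is approximately $(5.28,\,6.78,\,4.2,\,4.95,\,2.78)$, at which the pair $\{B,D\}$ has excess about $6.27$.

The interval $[u,10-w]$ is a trunk when $u,w\ge0$ and
$$2u+2w+\max(0,w-4)=10.$$
The corresponding distance vectors form two line segments, which join the points
$$(8,10,2,3,1),\qquad (4,6,6,7,1),\qquad (3,5,\tfrac{20}3,\tfrac{23}3,\tfrac53)$$
in this order. Our theorems will give the following facts.
\begin{enumerate}
\item The kernel is the union of the two segments. It is contractible but not convex.
\item The least core is the first segment, whose trunks have the least possible length $\eps^*=5$.
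\item The nucleolus is $(6,8,4,5,1)$, and it comes from the trunk $[3,8]$.
\end{enumerate}

\section{The Kernel of Tree Games}

The link between excesses and subtrees is the next lemma. Part (b) is a form of the duality for minimum-length covering subtrees studied by Kim, Lowe, Ward and Francis \cite{KLWF90}. We include a proof because we need the equality cases.

\begin{lem}\label{L:dual}
\begin{enumerate}
\item[(a)] For each subtree $K$ and coalition $S$, we have $e(S,x^K)\le|K|$. Suppose $|K|>0$. Then equality implies that the span of $S$ contains $K$. Equality holds if the members of $S$ attach at distinct points and these include all ends of $K$.
\item[(b)] For each $x\ge0$ in $\R^n$, we have $\eps(x)=\min\{|K|: x^K\le x\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $U$ be the union of $K$ with the paths from the members of $S$ to $K$. It is a subtree containing the span of $S$, so
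$$v(S)\le|U|\le|K|+x^K(S).$$
If $|K|>0$ and $v(S)=|U|$, the span is all of $U$, because a proper closed subset of $U$ is shorter. If the attachment points are distinct, the paths are disjoint and the second inequality is tight. If they also include all ends of $K$, then every end of $U$ lies in $S$ and the first is tight.

(b) By (a), $\eps(x)\le|K|$ whenever $x^K\le x$. The tree $\T$ itself satisfies this constraint, and by compactness there is a shortest subtree $K$ that does. If $|K|=0$, the empty coalition has excess $|K|$. Otherwise, at each end of $K$ there attaches a leaf $i$ with $d(i,K)=x_i$, or else we could trim that end slightly. Choose one such leaf for each end. By (a), they form a coalition with excess $|K|$ at $x$.
\end{proof}

The lemma recovers the emptiness of the core. An allocation with $\eps(x)=0$ would be nonnegative, so there would be a one-point subtree with $D(K)\le W$, which is impossible. Hence {\em every allocation has $\eps(x)>0$, and its extremal coalitions are nonempty and proper.}

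\begin{thm}\label{T:kernel}
For an allocation $x$, the following are equivalent.
\begin{enumerate}
\item[(i)] $x$ lies in the kernel.
\item[(ii)] Every leaf belongs to some extremal coalition and is absent from another.
\item[(iii)] $x=x^K$ for a trunk $K$.
\end{enumerate}
In this case $\eps(x)=|K|$. The least core is contained in the kernel, and so consists of the vectors $x^K$ for the shortest trunks $K$.
\end{thm}

\begin{proof}
Assume (i), and let $S$ be extremal. If $j$ belonged to every extremal coalition, then any $i\notin S$ would have $s_{ji}=\eps(x)>s_{ij}$. If $j$ belonged to none, then any $i\in S$ would have $s_{ij}=\eps(x)>s_{ji}$. This proves (ii).

Assume (ii). Each leaf $j$ is absent from some extremal $S$, so
$$x_j\ge v(S\cup\{j\})-v(S)>0.$$
By Lemma \ref{L:dual}(b), there is a subtree $K$ with $x^K\le x$ and $|K|=\eps(x)>0$. For each extremal $S$,
$$|K|=e(S,x)\le e(S,x^K)\le|K|.$$
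Thus $x$ and $x^K$ agree on $S$, and the span of $S$ contains $K$. The extremal coalitions cover $N$, so $x=x^K$ and $D(K)=W$. If $K$ had a point outside $\T^\circ$, on the edge of a leaf $i$, then every extremal coalition would contain $i$. Hence $K$ is a trunk.

Assume (iii), and let $i\ne j$. Since $K\subseteq\T^\circ$ and no vertex has degree two, at least two leaves attach at each end of $K$. Form $S$ from $i$ by adding, for each end other than the attachment point of $i$, one leaf different from $j$ that attaches there. By Lemma \ref{L:dual}(a), $e(S,x)=|K|=\eps(x)$. Thus $s_{ij}(x)=|K|$ for all $i\ne j$, which proves (i).

Finally, let $x$ be in the least core, and put $z=\mathbf 1_{\{j\}}-\frac1n\mathbf 1_N$. For a nonempty proper coalition $S$, the number $z(S)$ is positive if $j\in S$ and negative otherwise. If (ii) failed at $j$, a small step from $x$ in the direction $z$ or $-z$ would therefore decrease $\eps$. So (ii) holds.
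\end{proof}

The trunks form a level set of a monotone function on a space of subtrees. They resemble the Whitney levels of continuum theory \cite{IlNa99}, and the growing and shrinking arguments of that subject determine their homotopy type.

\begin{cor}\label{C:contract}
The kernel is homeomorphic to the space of trunks with the Hausdorff metric, and it is contractible.
\end{cor}

\begin{proof}
Suppose that $K'\not\subseteq K$. Choose $p\in K'\setminus K$ and a leaf $i$ whose path to $K$ passes through $p$. Then $d(i,K')<d(i,K)$. It follows that $K\mapsto x^K$ is injective, and that $D$ is strictly decreasing under inclusion. The map $K\mapsto x^K$ is continuous and the trunks form a compact space, which gives the homeomorphism.

Let $\mathcal H$ be the space of subtrees $K\subseteq\T^\circ$ with $D(K)\le W$. It contains $\T^\circ$. Replacing $K$ by its closed $s$-neighborhood in $\T^\circ$, with $s$ running from $0$ to $W$, contracts $\mathcal H$ to this element.

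For $K\in\mathcal H$, let $c(K)$ be the point of $K$ nearest to a fixed internal vertex. For $0\le s\le1$, obtain $K_s$ by moving each point of $K$ toward $c(K)$ until its distance from $c(K)$ has been multiplied by $s$. The subtree $K_s$ is continuous in $(K,s)$ and strictly increasing in $s$, and $D(K_0)>W\ge D(K_1)$. So there is a unique $s(K)$ with $D(K_{s(K)})=W$. The function $s(K)$ is continuous, since it has a closed graph and takes values in $[0,1]$. Thus $K\mapsto K_{s(K)}$ retracts $\mathcal H$ onto the space of trunks, and a retract of a contractible space is contractible.
\end{proof}

\section{The Least Core of Tree Games}

To make a trunk short, we should discard first the edges that few leaves must cross in order to reach it. The same greedy principle is used to locate median subtrees \cite{Mini85}. The following definition records where the discarding stops.

\begin{defn}\label{D:theta}
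The {\em threshold} $\theta$ is the least integer with $\sum_{m_k\le\theta}m_k\alpha_k\ge W$. The {\em critical clades} $A_1,\dots,A_q$ are the clades of size $\theta$, and $a_1,\dots,a_q$ are the weights of their stems. The {\em remainder} is
$$R=\frac1\theta\Big(W-\sum_{m_k<\theta}m_k\alpha_k\Big).$$
\end{defn}

The threshold exists by \eqref{E:more}, and $2\le\theta\le n/2$. By its minimality, $0<R\le\sum_{m_k=\theta}\alpha_k$. If $\theta=n/2$, then there are two critical clades with a common stem, and \eqref{E:more} gives $R<a_1=a_2$. In all cases the critical clades are disjoint and the polytope
$$P=\Big\{t\in\R^q:\ 0\le t_r\le a_r,\ \ \sum_r t_r=R\Big\}$$
is nonempty. For $t\in P$, define the allocation
\begin{equation}\label{E:xt}
x(t)=\sum_{m_k<\theta}\alpha_k\mathbf 1_{A(k)}+\sum_{r=1}^q t_r\mathbf 1_{A_r}.
\end{equation}
For a positive integer $j$, let
$$g(j)=\frac1j\sum_k\alpha_k\big(\min(m_k,j)-1\big).$$
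By the definition of $R$, we have $g(\theta)=\sum_{m_k\ge\theta}\alpha_k-R$.

\begin{thm}\label{T:least}
The least core is $\{x(t):t\in P\}$, and
$$\eps^*=g(\theta)=\max_{j\ge1}g(j).$$
\end{thm}

The least core can be large.

\begin{ex}
Suppose that $n\ge6$, that the leaves are partitioned into clades of size two, and that the stems of these clades together outweigh the other internal edges. Then $\theta=2$, and $R=\eps^*$ is half the total internal weight. Since $0<R<\sum_r a_r$, the least core has dimension $n/2-1$.
\end{ex}

The proof uses an exact formula for the excesses, which we shall need again for the nucleolus. Call $\delta(S,t)=g(\theta)-e(S,x(t))$ the {\em slack} of $S$.

\begin{lem}\label{L:slack}
Let $S$ be nonempty and put $n_r=|S\cap A_r|$. There is a number $b(S)\ge0$ such that, for all $t\in P$,
\begin{equation}\label{E:slack}
\delta(S,t)=b(S)+\sum_{r:\,n_r\ge1}(n_r-1)\,t_r+\sum_{r:\,n_r=0}(a_r-t_r).
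\end{equation}
\end{lem}

\begin{proof}
Let $\chi_k$ be $1$ if $S$ uses $k$, and $0$ otherwise. Substituting \eqref{E:xt}, $v(S)=\sum_k\alpha_k\chi_k$ and $g(\theta)=\sum_{m_k\ge\theta}\alpha_k-\sum_rt_r$ gives \eqref{E:slack}, with
\begin{equation}\label{E:b}
b(S)=\sum_{m_k<\theta}\alpha_k\big(|S\cap A(k)|-\chi_k\big)
+\Big[\sum_{m_k\ge\theta}\alpha_k(1-\chi_k)-\sum_{r:\,n_r=0}a_r\Big].
\end{equation}
Each term of the first sum is nonnegative. If $n_r=0$, then $S$ does not use the stem of $A_r$. These unused stems are distinct, because a nonempty coalition cannot miss both sides of an edge. So the bracket is nonnegative too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:least}]
By Lemma \ref{L:slack} and $g(\theta)\ge0$, we have $\eps(x(t))\le g(\theta)$ for all $t\in P$. On the other hand, \eqref{E:D} shows that for every trunk $K$ and every $j\ge1$,
\begin{equation}\label{E:lower}
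j|K|+W=\int_K j\,dp+\int_{\T\setminus K}|C_K(p)|\,dp\ \ge\ \sum_k\alpha_k\min(m_k,j).
\end{equation}
That is, $|K|\ge g(j)$. Theorem \ref{T:kernel} now gives $\eps^*\ge g(j)$ for all $j$. Hence $\eps^*=g(\theta)=\max_jg(j)$, and every $x(t)$ is in the least core.

Conversely, a point of the least core is $x^K$ for a trunk with equality in \eqref{E:lower} at $j=\theta$. Outside a set of length zero, we must then have $m(p)\ge\theta$ on $K$, and $|C_K(p)|=m(p)\le\theta$ off $K$. So an edge with $m_k<\theta$ contributes $\alpha_k\mathbf 1_{A(k)}$ to $x^K$, and an edge with $m_k>\theta$ contributes nothing. The remaining edges contribute $\sum_rt_r\mathbf 1_{A_r}$, where $t_r\in[0,a_r]$ is the length of $\{p\notin K:C_K(p)=A_r\}$. Since $D(K)=W$, we have $\sum_rt_r=R$. Thus $x^K=x(t)$ with $t\in P$.
\end{proof}

\section{The Nucleolus of Tree Games}

To choose a point of $P$ is to divide an estate $R$ among creditors with claims $a_1,\dots,a_q$. The {\em Talmud rule} \cite{AuMa85} selects the division $\tau\in P$ given by
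$$\tau_r=\begin{cases}
\min(a_r/2,\lambda)&\text{if }R\le\frac12(a_1+\dots+a_q),\\
a_r-\min(a_r/2,\lambda)&\text{otherwise,}
\end{cases}$$
where $\lambda\ge0$ is chosen so that $\sum_r\tau_r=R$.

\begin{thm}\label{T:nuc}
The nucleolus of the tree game is
$$\nu=\sum_{m_k<\theta}\alpha_k\mathbf 1_{A(k)}+\sum_{r=1}^q\tau_r\mathbf 1_{A_r},$$
where $\tau$ is the Talmud division of $R$ with claims $a_1,\dots,a_q$. It can be computed with $O(n)$ arithmetic operations and comparisons.
\end{thm}

In words, a species is credited in full with the stem of each clade smaller than the threshold to which it belongs. It also receives the Talmud award of its critical clade, if it has one. We illustrate this before giving the proof.

\begin{ex}
Join a central vertex to three others by edges of weights $100$, $200$ and $300$. Attach three leaves to each of these three vertices by edges of weight $1$. Then $W=609$, $\theta=3$ and $R=200$. The Talmud rule gives $\tau=(50,75,75)$, one of the divisions from the Mishna explained in \cite{AuMa85}. The leaves of the three clades receive $51$, $76$ and $76$ each, and $\eps^*=400$.
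\end{ex}

We first show that the individual terms of \eqref{E:slack} are themselves slacks.

\begin{lem}\label{L:test}
For each $r$ there is a coalition $S_r^+$ with $\delta(S_r^+,t)=t_r$ for all $t\in P$. If $\theta<n/2$, there is also a coalition $S_r^-$ with $\delta(S_r^-,t)=a_r-t_r$ for all $t\in P$.
\end{lem}

\begin{proof}
Call a clade a {\em block} if it is maximal among the clades of size at most $\theta$. The blocks partition $N$ and include the critical clades. Because clades are nested or disjoint, both sides of any edge with $m_k\ge\theta$ are unions of blocks.

The maximal clades properly contained in $A_r$ partition it into at least two parts. Let $S_r^+$ consist of two leaves from different parts, together with one leaf from every other block. A clade of size less than $\theta$ contains at most one member of $S_r^+$. Since $|S_r^+|\ge2$, its stem is used exactly when it contains one. So the first sum in \eqref{E:b} vanishes. The bracket vanishes because $S_r^+$ meets every block. Now \eqref{E:slack} gives slack $t_r$.

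If $\theta<n/2$, there are at least three blocks. Let $S_r^-$ consist of one leaf from each block other than $A_r$. The first sum in \eqref{E:b} vanishes as before. A side of an edge with $m_k\ge\theta$ is either a critical clade or a union of at least two blocks. Hence $S_r^-$ uses every such edge except the stem of $A_r$, and the bracket is $a_r-a_r=0$. The slack is $a_r-t_r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:nuc}]
By Theorem \ref{T:least}, $\nu=x(t)$ for some $t\in P$. Suppose that $J=\{r:t_r\ne\tau_r\}$ is nonempty, and put
$$u_r=\min(\tau_r,a_r-\tau_r)=\min(a_r/2,\lambda),\qquad \mu=\min_{r\in J}u_r.$$
Let $\mathcal S$ be the family of coalitions whose slacks at $t$ and at $\tau$ differ. By \eqref{E:slack}, every $S\in\mathcal S$ has $n_r\ne1$ for some $r\in J$. All terms of \eqref{E:slack} are nonnegative, so
$$\delta(S,\tau)\ge\mu\qquad\text{for all }S\in\mathcal S.$$

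We claim that some $S\in\mathcal S$ has $\delta(S,t)<\mu$. Note that the coalitions of Lemma \ref{L:test} belong to $\mathcal S$ when $r\in J$.

If $\theta=n/2$, then $R<a_1=a_2$, so $\tau_1=\tau_2=\mu=R/2$. One of the two numbers $t_r$ is less than $\mu$, and $S_r^+$ proves the claim.

Now let $\theta<n/2$. If $\mu=u_r=a_r/2$ for some $r\in J$, then one of $t_r$ and $a_r-t_r$ is less than $\mu$, and we take $S_r^+$ or $S_r^-$ accordingly. Otherwise $\mu=\lambda$, so $u_r=\mu$ for all $r\in J$. Since $t$ and $\tau$ have the same sum, there are $r,r'\in J$ with $t_r<\tau_r$ and $t_{r'}>\tau_{r'}$. In the first case of the Talmud rule, $t_r<\tau_r=\mu$ and we take $S_r^+$. In the second, $a_{r'}-t_{r'}<a_{r'}-\tau_{r'}=\mu$ and we take $S_{r'}^-$. This proves the claim.

Thus the largest excess within $\mathcal S$ is strictly smaller at $x(\tau)$ than at $x(t)$, while all excesses outside $\mathcal S$ agree. The sorted list of excesses at $x(\tau)$ is therefore lexicographically smaller than that at $\nu$, a contradiction.

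For the running time, one traversal of the tree gives the split counts. Adding up the edge weights for each split count gives $\theta$ and $R$. The number $\lambda$ solves
$$\sum_r\min(a_r/2,\lambda)=\min\Big(R,\ \sum_ra_r-R\Big).$$
Testing the median of the undecided numbers $a_r/2$ settles the form of half of the undecided terms. With linear-time median selection, this finds $\lambda$ in $O(q)$ steps. A final traversal evaluates \eqref{E:xt}.
\end{proof}

\section{Comparison with the Shapley Value}

On a fixed tree topology, a {\em linear index} is a map $\alpha\mapsto\Gamma\alpha$, where $\Gamma$ is a nonnegative matrix whose columns each sum to one (compare \cite{BoSe23}). The Shapley value $\varphi$ is an example. If $c(i,k)$ is the size of the side of $k$ that contains $i$, then the formula of \cite{HKS08} reads
\begin{equation}\label{E:shapley}
\varphi_i=\sum_k\alpha_k\Big(\frac1{c(i,k)}-\frac1n\Big).
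\end{equation}
It extends to non-binary trees by inserting edges of weight zero. We can now measure how far $\varphi$ is from optimal, and show that no linear index has a better constant.

\begin{thm}\label{T:shapley}
\begin{enumerate}
\item[(a)] On every tree, $\eps(\varphi)\le\frac32\eps^*+\frac Wn$.
\item[(b)] Let $n\ge8$ be a power of two. There is an $n$-leaf binary topology on which every linear index $\Gamma$ admits a sequence of positive weight vectors $\alpha$ with
$$\eps^*\to1,\qquad W\to2,\qquad \lim\eps(\Gamma\alpha)\ge\frac32-\frac6n.$$
\end{enumerate}
\end{thm}

\begin{proof}
(a) For every integer $m\ge1$,
$$1-\frac1m=\sum_{j\ge2}\frac2{j^2-1}\cdot\frac{\min(m,j)-1}j.$$
Indeed, both sides vanish at $m=1$, and passing from $m$ to $m+1$ increases the right side by
$\sum_{j>m}\frac2{(j-1)j(j+1)}=\frac1{m(m+1)}$.
Since $\sum_{j\ge2}2/(j^2-1)=3/2$, Theorem \ref{T:least} gives
\begin{equation}\label{E:mix}
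\sum_k\alpha_k\Big(1-\frac1{m_k}\Big)=\sum_{j\ge2}\frac{2\,g(j)}{j^2-1}\le\frac32\,\eps^*.
\end{equation}
All terms in \eqref{E:shapley} are nonnegative. A coalition that uses $k$ meets a side of size $m_k$, so it receives at least $\alpha_k(1/m_k-1/n)$ from that edge. Its excess is therefore at most $\sum_k\alpha_k(1-1/m_k+1/n)$, and \eqref{E:mix} applies.

(b) Take two complete rooted binary trees with $n/2$ leaves each, and join their roots by an edge $k_0$. Let $y$ be the column of $\Gamma$ for $k_0$. One of the $n/2$ two-leaf clades, say $A$, has $y(A)\le2/n$. Let $k_1$ be its stem and $z$ the column for $k_1$. Choose $i\in A$ with $z_i\le1/2$. In the half of the tree not containing $A$, choose a leaf $i'$ with $y_{i'}+z_{i'}\le4/n$.

Give $k_0$ and $k_1$ weight $1$, and let all other weights tend to zero. Then $W\to2$. For $j\ge2$ we have $g(j)\to\min(n/2,j)/j$, so $\eps^*\to1$. The pair $\{i,i'\}$ uses both edges, and its excess tends to
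$$2-z_i-y_i-(y_{i'}+z_{i'})\ge\frac32-\frac6n.\qedhere$$
\end{proof}

\section{Rooted Trees}

Diversity indices are often computed on rooted trees. Let $\T$ now have a root $\rho$, positive edge weights and at least one internal edge, and let every non-leaf vertex have at least two children. The worth $v(S)$ is the weight of the span of $S\cup\{\rho\}$. The Shapley value of this game is the Fair Proportion index, which divides each edge equally among the leaves below it \cite{FuJi15}.

We keep our definitions of the solution concepts. Since singletons now have positive worth, they must be read as the prekernel and the prenucleolus. We make three changes of convention.
\begin{enumerate}
\item The clade $A(k)$ is the set of leaves below $k$, whatever its size, and $m_k=|A(k)|$. A coalition uses $k$ if it meets $A(k)$.
\item All subtrees and spans contain $\rho$.
\item The root is never counted as an end of a subtree.
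\end{enumerate}

\begin{thm}\label{T:rooted}
With these conventions, Theorems \ref{T:kernel}, \ref{T:least} and \ref{T:nuc}, Corollary \ref{C:contract} and Theorem \ref{T:shapley}(b) hold for rooted trees. The Fair Proportion index $\varphi$ satisfies $\eps(\varphi)\le\frac32\eps^*$.
\end{thm}

\begin{proof}
Equations \eqref{E:more} and \eqref{E:D} still hold, now with $C_K(p)=A(k)$ for $p$ on the edge $k$. The proof of Lemma \ref{L:dual} applies as written, since we trim only ends other than $\rho$. In Theorem \ref{T:kernel}, at least two leaves attach at each end of a trunk, namely all the leaves below that end. In Corollary \ref{C:contract}, take $\rho$ as the fixed vertex, so that shrinking preserves convention (2).

Every edge is now the stem of exactly one clade, so the exceptional case $\theta=n/2$ needs no separate treatment. Lemma \ref{L:slack} and Theorem \ref{T:least} follow as before. In Lemma \ref{L:test}, both coalitions exist for every $\theta$. Indeed, $N$ is not a clade, so there are at least two blocks and $S_r^-$ is nonempty. The first sum in \eqref{E:b} vanishes whenever each clade of size less than $\theta$ contains at most one member. Each clade of size greater than $\theta$ contains at least two blocks, so it meets $S_r^-$. Hence the argument given for $\theta<n/2$ proves Theorem \ref{T:nuc} in all cases.

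Under the Fair Proportion index, a coalition that uses $k$ receives at least $\alpha_k/m_k$ from it. So \eqref{E:mix} gives $\eps(\varphi)\le\frac32\eps^*$. For Theorem \ref{T:shapley}(b), use the complete rooted binary tree and let $k_0$ be either edge at the root.
\end{proof}

Thus $3/2$ is the smallest factor that a linear index can guarantee on all rooted trees, and the Fair Proportion index attains it. The threshold can stay small even when the tree is large.

\begin{ex}
Give unit weights to the edges of a random rooted Yule tree, so that $W=2n-2$. For fixed $m\ge2$ and large $n$, the number of clades of size $m$ has mean $2n/(m(m+1))$ and variance $O(n)$ \cite{Rose06}. Hence $\frac1n\sum_{m_k\le j}m_k$ tends in probability to $5/3$ for $j=2$, and to $13/6$ for $j=3$. It follows that $\theta=3$ with probability tending to one. About $n/3$ of the $n-2$ internal edges have $m_k=2$, so $g(3)/n\to5/9$ and $\eps^*/W\to5/18$ in probability. However the total is divided among the species, some group is undervalued by about $28\%$ of the whole tree.
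\end{ex}

\section{Conclusion}

We have described the kernel, least core and nucleolus of a tree game by its trunks: all of them, the shortest ones, and the one selected by the Talmud rule. Like the Shapley value, the nucleolus is governed by the split counts. The Shapley value discounts an edge gradually as its clade grows, whereas the nucleolus counts it in full below a threshold and not at all above it.

Our results leave several questions open.
\begin{itemize}
\item The sum of the games of two trees with different topologies need not be a tree game. Is there a geometric description of its least core, or of the least core of a circular split system?
\item The proof of Theorem \ref{T:shapley}(b) uses the nonnegativity of $\Gamma$. What is the best constant if negative entries are allowed?
\item The Shapley value is characterized on tree games by four axioms in \cite{HKS08}. Which axioms, stated in terms of trees alone, characterize the nucleolus?
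\end{itemize}

\begin{thebibliography}{99}

\bibitem{AuMa85}
R.~J. Aumann and M.~Maschler.
\newblock Game theoretic analysis of a bankruptcy problem from the Talmud.
\newblock {\em Journal of Economic Theory}, 36:195--213, 1985.

\bibitem{BoSe23}
M.~Bordewich and C.~Semple.
\newblock Quantifying the difference between phylogenetic diversity and diversity indices.
\newblock arXiv:2304.10725, 2023.

\bibitem{DaMa65}
M.~Davis and M.~Maschler.
\newblock The kernel of a cooperative game.
\newblock {\em Naval Research Logistics Quarterly}, 12:223--259, 1965.

\bibitem{Fait92}
D.~P. Faith.
\newblock Conservation evaluation and phylogenetic diversity.
\newblock {\em Biological Conservation}, 61:1--10, 1992.

\bibitem{FrMa24}
M.~Frohn and K.~Manson.
\newblock A minimal compact description of the diversity index polytope.
\newblock arXiv:2409.15641, 2024.

\bibitem{FuJi15}
M.~Fuchs and E.~Y. Jin.
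\newblock Equality of Shapley value and fair proportion index in phylogenetic trees.
\newblock {\em Journal of Mathematical Biology}, 71:1133--1147, 2015.

\bibitem{GMOZ96}
D.~Granot, M.~Maschler, G.~Owen, and W.~R. Zhu.
\newblock The kernel/nucleolus of a standard tree game.
\newblock {\em International Journal of Game Theory}, 25:219--244, 1996.

\bibitem{HKS08}
C.-J. Haake, A.~Kashiwada, and F.~E. Su.
\newblock The Shapley value of phylogenetic trees.
\newblock {\em Journal of Mathematical Biology}, 56:479--497, 2008.

\bibitem{IlNa99}
A.~Illanes and S.~B. Nadler, Jr.
\newblock {\em Hyperspaces: Fundamentals and Recent Advances}.
\newblock Marcel Dekker, New York, 1999.

\bibitem{KLWF90}
T.~U. Kim, T.~J. Lowe, J.~E. Ward, and R.~L. Francis.
\newblock A minimum-length covering subtree of a tree.
\newblock {\em Naval Research Logistics}, 37:309--326, 1990.

\bibitem{MPS72}
M.~Maschler, B.~Peleg, and L.~S. Shapley.
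\newblock The kernel and bargaining set for convex games.
\newblock {\em International Journal of Game Theory}, 1:73--93, 1972.

\bibitem{MPS79}
M.~Maschler, B.~Peleg, and L.~S. Shapley.
\newblock Geometric properties of the kernel, nucleolus, and related solution concepts.
\newblock {\em Mathematics of Operations Research}, 4:303--338, 1979.

\bibitem{Megi78}
N.~Megiddo.
\newblock Computational complexity of the game theory approach to cost allocation for a tree.
\newblock {\em Mathematics of Operations Research}, 3:189--196, 1978.

\bibitem{Mini85}
E.~Minieka.
\newblock The optimal location of a path or tree in a tree network.
\newblock {\em Networks}, 15:309--321, 1985.

\bibitem{Rose06}
N.~A. Rosenberg.
\newblock The mean and variance of the numbers of $r$-pronged nodes and $r$-caterpillars in Yule-generated genealogical trees.
\newblock {\em Annals of Combinatorics}, 10:129--146, 2006.

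\bibitem{Schm69}
D.~Schmeidler.
\newblock The nucleolus of a characteristic function game.
\newblock {\em SIAM Journal on Applied Mathematics}, 17:1163--1170, 1969.

\bibitem{WiFi17}
K.~Wicke and M.~Fischer.
\newblock On the Shapley value of unrooted phylogenetic trees.
\newblock arXiv:1707.09908, 2017.

\bibitem{WiMo26}
K.~Wicke and A.~Mooers.
\newblock Phylogeny-based metrics of biodiversity: concepts and methods.
\newblock arXiv:2608.15278, 2026.

\end{thebibliography}

\end{document}
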